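# Traversal versus Sampling for Pairwise Effective Resistance: A Near-Tight Trade-off and the Exact Exponent on Weighted Bounded-Degree Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

The GEER algorithm of Yang and Tang estimates the effective resistance $r(s,t)$ to additive error $\epsilon$ by running some sparse matrix-vector iterations from $s$ and $t$ and then sampling random walks. Its proven cost is no better than that of sampling alone. This paper determines how much the iterations can save.

Let $\lambda$ bound the nontrivial eigenvalues of the walk in absolute value, and let $d$ be the smaller degree of $s$ and $t$. Put $\kappa=1/(1-\lambda)$, $\theta=\operatorname{arccosh}(1/\lambda)$ and $x=\kappa/(\epsilon d)$. After $k$ suitably chosen iterations, $\tilde O(\kappa x^2e^{-4\theta k})$ walk steps suffice. Conversely, on simple unweighted graphs, an algorithm that gets the whole $k$-hop neighborhood for free still needs $\Omega(\kappa\min\{x^2e^{-4\theta k},\epsilon^{-2/3}\})$ queries. This holds when $\lambda\ge0.99$, $d\ge\kappa^{3/2}$ and the minimum exceeds a constant, and it is tight up to logarithmic factors.

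The same method settles the query complexity on weighted graphs with at most $\Delta$ neighbors per node. For fixed $\Delta\ge3$, every $\lambda\in(\frac1{\Delta-1},1)$ and large $x$, it is $\kappa x^{\alpha}$ up to a factor $O(\log^2x)$, where
$$\alpha=\frac{2\ln(\Delta-1)}{\ln(\Delta-1)+4\operatorname{arccosh}(1/\lambda)}.$$
The exponent is $2/3$ at the Ramanujan value of $\lambda$ and tends to GEER's exponent $2$ as $\lambda\to1$.

## 1 Introduction

Given an undirected graph whose edges are viewed as conductors, the *effective resistance* (ER) $r(s,t)$ is the voltage needed to drive one unit of current from $s$ to $t$. It is used in sparsification, clustering and the analysis of power networks. On a large graph one wants to answer an *$\epsilon$-approximate pairwise ER* (PER) query, that is, to find $r(s,t)\pm\epsilon$, while reading little of the input.

Yang and Tang [14] gave two such algorithms. AMC samples random walks and costs $O(\kappa x^2\log^3x)$, in the notation of the abstract. GEER first traverses the neighborhood of $s$ and $t$ by sparse matrix-vector multiplications (SMM), and passes the resulting vectors to AMC. Their experiments show a large gain from the traversal, but their worst-case bound for GEER is the bound for AMC.

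Later work replaced the level-by-level traversal with local push [3, 9, 15]. On unweighted graphs this led to the near-optimal query bound $\tilde\Theta(\min\{m,\kappa\epsilon^{-2/3},\kappa x^2\})$ of Cui, Wei and Yang [4]. Two questions about GEER remain. First, how many samples can one iteration replace? Second, what is the best total cost on weighted graphs, such as electrical networks? AMC and GEER apply to weighted graphs unchanged, whereas the $\epsilon^{-2/3}$ bounds need the weights to be bounded away from zero [9].

**Table 1.** Query bounds for $\epsilon$-approximate PER. Here $z=xe^{-2\theta k}$. The lower bounds hold in the ranges listed below.

| Setting | Upper bound | Lower bound |
|---|---|---|
| AMC and GEER [14] | $O(\kappa x^2\log^3x)$ | |
| Unweighted [4] | $\tilde O(\min\{m,\kappa x^2,\kappa\epsilon^{-2/3}\})$ | the same, up to logarithms |
| Unweighted, $k$ hops free | $O(\kappa z^2\log^2(2+z))$ (Thm. 3.2) | $\Omega(\kappa\min\{z^2,\epsilon^{-2/3}\})$ (Thm. 4.1) |
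| Weighted, $\le\Delta$ neighbors | $O(\kappa(x\log x)^\alpha)$ (Cor. 3.3) | $\Omega(\kappa x^\alpha)$ (Thm. 4.2) |

**Contributions.** This paper answers both questions up to logarithmic factors.

- We show that each iteration can divide the sampling cost by $e^{4\theta}$. No algorithm achieves a better rate, whatever it does with the explored neighborhood. The lower bound holds on simple unweighted graphs for $\lambda\ge0.99$, $d\ge\kappa^{3/2}$ and $z^2$ between a constant and $\epsilon^{-2/3}$.
- We find the exact exponent $\alpha$ for weighted graphs with at most $\Delta$ neighbors per node, for every $\Delta\ge3$ and $\lambda\in(\frac1{\Delta-1},1)$. GEER's exponent $2$ can therefore be lowered to $\alpha$ and no further. The constants do not depend on $\lambda$.
- We prove that both upper bounds on queries survive, with extra logarithmic factors, when only the second eigenvalue is bounded. In particular, the graph may be bipartite.

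Two consequences of the exponent are worth stating. First, $\alpha>2/3$ exactly when $\lambda$ exceeds the Ramanujan value $2\sqrt{\Delta-1}/\Delta$. So the $\epsilon^{-2/3}$ bounds do not extend to arbitrary weights, even with three neighbors per node. For $\Delta=3$, the values $\lambda=0.9,\ 0.99,\ 0.999$ give $\alpha\approx0.54,\ 1.10,\ 1.59$. Second, $x^\alpha=\Theta(x^2)$ whenever $\ln x=O(\sqrt\kappa)$. For large $x$ in this range, plain AMC is already optimal on these graphs up to logarithms, including its cubic dependence on $\kappa$.

Section 2 fixes the model. Section 3 presents the algorithm and Section 4 the lower bounds. Section 5 removes the assumption on negative eigenvalues. Sections 6 and 7 discuss related work and conclude. The theorems and lemmas are proved in Appendix A.

## 2 Preliminaries

### 2.1 Notations

Let $G=(V,E,w)$ be a connected undirected graph with $n$ nodes, $m$ edges, positive weights and no loops. It is *unweighted* if all weights are $1$. The degree of $u$ is $d(u)=\sum_vw(u,v)$, which in a weighted graph differs from its number of neighbors. Write $\mathbf A$ and $\mathbf D$ for the adjacency and degree matrices. The transition matrix $\mathbf P=\mathbf D^{-1}\mathbf A$ has eigenvalues $1=\lambda_1>\lambda_2\ge\dots\ge\lambda_n$, and we set $\Lambda(G)=\max\{|\lambda_2|,|\lambda_n|\}$.

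**Table 2.** Frequently used notations.

| Notation | Description |
|---|---|
| $\lambda\in(0,1)$ | a given upper bound on $\Lambda(G)$ (on $\lambda_2$ in Section 5) |
| $\kappa,\ \theta,\ \sigma$ | $1/(1-\lambda)$, $\ \operatorname{arccosh}(1/\lambda)$, $\ \sqrt{1-\lambda^2}=\tanh\theta$ |
| $d$ | $\min\{d(s),d(t)\}$, where $s\ne t$ |
| $B_k$ | the nodes within $k$ hops of $\{s,t\}$ |
| $x,\ z$ | $\kappa/(\epsilon d)$, $\ xe^{-2\theta k}$ |
| $q,\ \alpha$ | $\Delta-1$, $\ 2\ln q/(\ln q+4\theta)$ |

We use the elementary relations
$$e^{\pm\theta}=\frac{1\pm\sigma}{\lambda},\qquad e^\theta-\lambda=\sigma e^\theta,\qquad\lambda-e^{-\theta}=\sigma e^{-\theta},\qquad\frac1\kappa\le\sigma^2\le\frac2\kappa.\tag{1}$$

Vectors carry the inner product $\langle f,g\rangle=\sum_vd(v)f(v)g(v)$, for which $\mathbf P$ is self-adjoint. For $f\perp\mathbf 1$ define $\mathcal R(f)=\langle f,(\mathbf I-\mathbf P)^{-1}f\rangle$, with the inverse taken on $\mathbf 1^\perp$. If $\lambda_2\le\lambda$, then $0\le\mathcal R(f)\le\kappa\|f\|^2$. The vector $f_0=\mathbf e_s/d(s)-\mathbf e_t/d(t)$ satisfies
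$$r(s,t)=\mathcal R(f_0),\qquad\|f_0\|^2\le2/d.$$

### 2.2 Problem Definition

**Definition 2.1.** An algorithm *answers $\epsilon$-approximate PER queries* on a class of inputs if, on each input $(G,s,t)$ in the class, its output is within $\epsilon$ of $r(s,t)$ with probability at least $2/3$.

The algorithm knows $V$, $m$, $s$, $t$, $\epsilon$ and $\lambda$. One *query* returns the degree of a node, its $i$-th neighbor together with the edge weight, or the weight between two nodes. Any node may be queried. We say that *$k$ hops are free* if the adjacency lists of all nodes in $B_k$ are supplied at no cost. This includes everything that $k$ iterations of SMM read.

Our lower bounds concern the expected number of queries on the worst input, with no limit on the size of the graph. One walk step takes $O(1)$ queries in an unweighted graph, and $O(\Delta)$ queries in a weighted graph with at most $\Delta$ neighbors per node.

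### 2.3 Main Competitors

**AMC and GEER.** Both truncate the series $r(s,t)=\sum_i\langle f_0,\mathbf P^if_0\rangle$ at length $\ell=\ln(\Theta(x))/\ln(1/\lambda)$. GEER computes the terms up to a switch point $\ell_b$ by SMM and samples the others. Its sample budget is proportional to $\psi^2/\epsilon^2$, where $\psi$ is formed from the largest entries of $\mathbf P^{\ell_b}\mathbf e_s/d(s)$ and $\mathbf P^{\ell_b}\mathbf e_t/d(t)$.

**Push-based methods.** Cui, Wei and Yang [4, Theorem 1.4] consider simple unweighted graphs with $\lambda_2\le\lambda$ and sufficiently small $\epsilon$. They prove that the expected query complexity is $\tilde\Theta(\min\{m,\kappa\epsilon^{-2/3},\kappa x^2\})$. This is the closest earlier result. Its lower bound corresponds to the case $k=0$ of Theorem 4.1. We use its upper bound only to conclude that the term $\kappa\epsilon^{-2/3}$ in that theorem is tight.

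## 3 A Chebyshev Approach

This section presents CEER (Chebyshev Estimation of Effective Resistance), which keeps the two phases of GEER.

### 3.1 High-level Idea

For any vector $y$, the residual $f=f_0-(\mathbf I-\mathbf P)y$ is orthogonal to $\mathbf 1$. Expanding $\mathcal R(f_0)$ gives
$$r(s,t)=\langle y,f_0+f\rangle+\mathcal R(f).\tag{2}$$

CEER differs from GEER in three ways.

1. The traversal is Chebyshev iteration [8], which shrinks $\|f\|$ at rate $e^{-\theta}$ rather than $\lambda$.
2. The quantity left to sample, $\mathcal R(f)$, is quadratic in the residual.
3. Walks start at nodes drawn in proportion to $d(v)f(v)^2$, as in the inner-product estimator of [12]. The variance then depends on $\|f\|$ and not on the largest entry of $f$.

The number of samples thus scales as $\|f\|^4$, which decays at rate $e^{-4\theta}$.

### 3.2 Algorithm

**Algorithm 1: CEER$(G,s,t,\epsilon,\lambda,k)$**

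1. Set $y_0=0$ and $c_j=\cosh(j\theta)$. If $k\ge1$, set $y_1=f_0$ and $f_1=\mathbf Pf_0$.
2. For $j=1,\dots,k-1$, compute
$$f_{j+1}=\frac{\frac2\lambda c_j\mathbf Pf_j-c_{j-1}f_{j-1}}{c_{j+1}},\qquad y_{j+1}=\frac{\frac2\lambda c_j(y_j+f_j)-c_{j-1}y_{j-1}}{c_{j+1}}.$$
3. Set $y=y_k$ and $f=f_k$.
4. Set $r_b=\langle y,f_0+f\rangle$ and $\zeta=\kappa\|f\|^2/\epsilon$. If $\zeta\le1$, return $r_b$.
5. Set $\ell=\lceil2\kappa\ln(2\zeta)\rceil$ and $\eta=\lceil12\ell\zeta^2/\kappa\rceil$.
6. Repeat the following $\eta$ times. Draw $X_0=v$ with probability $d(v)f(v)^2/\|f\|^2$. Run the lazy walk with matrix $(\mathbf I+\mathbf P)/2$ to obtain $X_1,\dots,X_{\ell-1}$. Record
$$Z=\frac{\|f\|^2}{2f(X_0)}\sum_{i=0}^{\ell-1}f(X_i).$$
7. Return $r_b$ plus the mean of the recorded values.

### 3.3 Analysis

**Lemma 3.1.** Suppose $\lambda_2\le\lambda$ and $f=f_0-(\mathbf I-\mathbf P)y$. Then Lines 4–7 return $r(s,t)\pm\epsilon$ with probability at least $2/3$. They take no walk steps if $\zeta\le1$, and $O(\kappa\zeta^2\log^2(2\zeta))$ steps otherwise.

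**Theorem 3.2.** For every $k\ge0$, CEER answers $\epsilon$-approximate PER queries on weighted graphs with $\Lambda(G)\le\lambda$. It performs $k$ sparse matrix-vector multiplications, which read only the adjacency lists of $B_k$, followed by $O(\kappa z^2\log^2(2+z))$ walk steps.

With few neighbors per node, the traversal costs $O(q^k)$, and the two phases can be balanced.

**Corollary 3.3.** Fix $\Delta\ge3$ and let $x\ge3$. On weighted graphs with $\Lambda(G)\le\lambda$ and at most $\Delta$ neighbors per node, CEER with a suitable $k$ uses $O(\kappa(x\log x)^\alpha)$ queries and arithmetic operations.

**Remark.** No choice of switch point gives GEER this exponent. Fix $\Delta$, $\lambda>1/q$ and GEER's number of batches, and run GEER with the bound $\lambda$. Place $s,t$ in a unit-weight $\Delta$-clique. Join $t$ to the root of a deep $q$-ary tree, with weights that shrink by a large factor at each step away from $t$. The limit argument of Appendix A.4 gives $\Lambda(G)\le\lambda$.

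The stationary probability of $s$ is $\Omega(1)$, and it is a weighted average of the entries of $\mathbf P^{\ell_b}\mathbf e_s$. So if $\ell_b<\ell$, then $\psi=\Omega(1/d)$ and the first batch has $\Omega(x^2)$ walks. If $\ell_b=\ell$, then SMM reads $\Omega(q^\ell)=\Omega(x^{\ln q/\ln(1/\lambda)})$ nodes. Both exponents exceed $\alpha$, since $\theta>\ln(1/\lambda)$.

## 4 The Lower Bounds

### 4.1 Overview

**Theorem 4.1.** There is an absolute constant $C$ with the following property. Let $\lambda\in[0.99,1)$, let $d\ge\kappa^{3/2}$ and $k\ge0$ be integers, and suppose $\min\{z^2,\epsilon^{-2/3}\}\ge C$. Consider simple unweighted graphs with $\Lambda(G)\le\lambda$ and $d(s)=d(t)=d$. Even when $k$ hops are free, answering $\epsilon$-approximate PER queries on them requires
$$\Omega\big(\kappa\min\{z^2,\epsilon^{-2/3}\}\big)$$
queries.

**Theorem 4.2.** For each $\Delta\ge3$ there are $c,x_0>0$ such that the following holds for all $\lambda\in(\frac1{\Delta-1},1)$ and all $d,\epsilon>0$ with $x\ge x_0$. Consider weighted graphs with $\Lambda(G)\le\lambda$, $d(s)=d(t)=d$ and at most $\Delta$ neighbors per node. Answering $\epsilon$-approximate PER queries on them requires at least $c\kappa x^\alpha$ queries.

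Theorem 4.2 places no bound on the ratio of the weights. Its range of $\lambda$ is essentially the whole feasible range. Indeed, by Brooks' theorem and Hoffman's chromatic bound, any such graph with more than $\Delta+1$ nodes has $|\lambda_n|\ge1/(\Delta-1)$.

Both constructions have the same shape. A known *backbone* leads away from $s$, and its total weight per level grows by a factor of about $e^{2\theta}$. This growth is just fast enough to keep the eigenvalues below $\lambda$, so distant nodes retain much influence on $r(s,t)$. At the far end sit many *gadgets*. Each hides one bit that takes $\Omega(\kappa)$ queries to find.

### 4.2 Backbones and Gadgets

A **backbone** is a connected weighted graph with a root and a set of other nodes called *ends*. Its automorphisms that preserve the root and the set of ends must act transitively on the ends. It has **leak** $\beta$ if some positive function $h$ satisfies, at every node $u$,
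$$\sum_vw(u,v)\frac{h(v)}{h(u)}\le\lambda d(u)+\beta\cdot\mathbb 1_{u\text{ is an end}}.\tag{3}$$
Degrees here are taken within the backbone.

A **gadget** is a connected weighted graph with two terminals, the *port* and the *ground*, and with $K$ *cells*. A cell is a pair of nodes whose weight, possibly zero, increases when the cell is switched on. At most one cell is on. The effective conductance between the terminals must be $g_0$ when no cell is on, and $g_1$ when any one cell is on.

The gadget has **scale** $\omega$ if $g_1\le2\omega$ and $g_1-g_0\ge\omega/4$. It **absorbs** $\beta'$ if, in each of its states,
$$R\cdot(\beta'+\mathrm{vol}/\kappa)<1.\tag{4}$$
Here $R$ is the largest resistance from a node of the gadget to the ground, and $\mathrm{vol}$ is the sum of the degrees of its non-ground nodes.

The network $H$ consists of two copies of a backbone, rooted at $s$ and at $t$. Each end serves as the port of $b$ copies of a gadget, and all grounds are merged into one node. All cells on the side of $t$ are off. Let $\Gamma$ be the number of gadgets on the side of $s$.

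**Lemma 4.3.** Suppose that the backbone has leak $\beta$ and the gadget absorbs $\beta/b$. In every state of $H$, the submatrix of $\mathbf D^{-1/2}\mathbf A\mathbf D^{-1/2}$ on the non-ground nodes has spectral norm less than $\lambda$.

**Lemma 4.4.** Let the gadget have scale $\omega$. Assign to each state of $H$ a graph $G$ so that

- (a) $|r_G(s,t)-r_H(s,t)|\le\epsilon$;
- (b) the information given for free is the same in all states;
- (c) the answer to each query depends on the state of at most one cell.

Let $N=\lfloor\min\{\Gamma,(1000\,\epsilon\Gamma\omega)^{-2}\}\rfloor$. If $N\ge50$, then answering $\epsilon$-approximate PER queries on these graphs requires at least $NK/80$ queries.

### 4.3 The Weighted Instance

**Backbone.** Take a complete $q$-ary tree of depth $J\ge1$, with its leaves as the ends. Each edge between depths $j$ and $j+1$ has weight $\sigma de^{2\theta j}/q^{j+1}$. The root also has a pendant neighbor, joined with weight $(1-\sigma)d$.

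**Gadget.** Let $b=1$, and let $K$ be the largest power of two not exceeding $\max\{1,\kappa/200\}$. Take a complete binary tree with $K$ leaves, rooted at the port. The edge from a node of height $i-1$ to its parent has weight $8\omega(3/2)^i$. Each leaf is joined to the ground with weight $\omega/K$. These $K$ edges are the cells, and switching one on adds $\omega$ to its weight. The value of $\omega$ is set in Appendix A.4.

**From $H$ to $G$.** Replace the ground by a binary tree with one leaf for each edge that entered the ground. Join the root of this tree to one node of a new $\Delta$-clique. Give the new edges weights that are positive powers of a large number $M$, with the exponent increasing by one at each step toward the clique. The clique edges share the highest power.

### 4.4 The Unweighted Instance

**Backbone.** Put $n_1=\lceil\sqrt{2\sigma d}\rceil$ and $n_{j+1}=\lceil e^\theta n_j\rceil$. For $2\le j\le J$, layer $j$ has $n_j$ nodes, and consecutive layers among these are completely joined. Layer $1$ has $n_1n_2$ nodes. Each is adjacent to the root and to one node of layer $2$, with $n_1$ of them per node of layer $2$. The root also has $d-n_1n_2$ pendant neighbors. The ends are the nodes of layer $J$.

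**Gadget.** Let $K=\lfloor\kappa/100\rfloor$. The port is adjacent to new nodes $u_0,\dots,u_K$, and the ground to new nodes $v_0,\dots,v_K$. The edge $u_0v_0$ is always present. The cells are the pairs $u_iv_i$ for $i\ge1$, and switching one on inserts that edge.

**From $H$ to $G$.** Make the ground a member of a large $M$-clique. Give each cell its own clique edge, chosen so that these edges are disjoint and avoid the ground. Delete that edge when the cell is on. This keeps $m$ the same in all states.

## 5 Dropping the Bound on $\lambda_n$

If only $\lambda_2$ is bounded, Chebyshev iteration must cover the interval $[-1,\lambda]$, and its guaranteed rate is strictly worse than $e^{-\theta}$. The exponent nevertheless stays the same. The reason is that deleting two suitable consecutive levels around $\{s,t\}$ leaves two parts, on each of which $\mathbf P$ has norm at most $\lambda$.

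**Lemma 5.1.** If $\lambda_2\le\lambda$, then for every $k\ge0$ some $y$ supported on $B_{k-1}$ (with $B_{-1}=\emptyset$) satisfies
$$\|f_0-(\mathbf I-\mathbf P)y\|\le128\,\lambda^{-3}(1+k\theta)\,e^{-\theta k}\|f_0\|.$$

**Theorem 5.2.** Fix $\lambda_0>0$, and assume only that $\lambda_2\le\lambda$, where $\lambda\in[\lambda_0,1)$.

1. If $k$ hops are free and $z\ge1$, then $O(\kappa z^2\log^6(2x))$ walk steps suffice to answer an $\epsilon$-approximate PER query.
2. For fixed $\Delta\ge3$ and $x\ge3$, $O(\kappa x^\alpha\log^6x)$ queries suffice on weighted graphs with at most $\Delta$ neighbors per node.

This theorem bounds accesses to the graph. It does not count the time spent solving a least-squares problem on $B_k$.

## 6 Additional Related Work

**Effective resistance.** Local estimation by random walks is due to Andoni, Krauthgamer and Pogrow [1] and Peng et al. [11]. Cai, Chen and Peng [2] prove linear lower bounds in the absence of expansion. Yang et al. [15] prove a lower bound for relative error on expanders, and Yang et al. [16] apply Lanczos iteration to ER and prove an $\Omega(\kappa)$ bound. Hiding a few edge changes among many candidate positions, as our gadgets do, is the device of [2, 4]. The new ingredient here is the backbone, which delays access to those positions while losing influence only at the Chebyshev rate.

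**Linear systems and PageRank.** Dereziński, Epperly and Meyer [6] prove lower bounds on the number of full matrix-vector products needed to solve linear systems. Montanaro and Shao [10] relate the query complexity of functions of general sparse matrices to approximate degree. Thorup et al. [13] obtain bounds for directed PageRank whose exponents depend on the in-degree and the damping factor.

**Techniques.** Lemma 4.3 uses the classical Schur test. The antichain step in Lemma 4.4 is Erdős's argument for the Littlewood–Offord problem [7]. Deriving spatial decay from polynomial approximation, as in Lemma 5.1, goes back to Demko, Moss and Smith [5].

## 7 Conclusion

GEER's design of traversal followed by sampling becomes near-optimal on weighted bounded-degree graphs once its iteration and estimator are changed. Each iteration is worth a factor $e^{4\theta}$ in samples, and the resulting exponent satisfies $1/\alpha=1/2+2\theta/\ln(\Delta-1)$. We have not closed the logarithmic gaps, and Theorem 4.1 does not cover $\lambda<0.99$ or $d<\kappa^{3/2}$.

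## Appendix A: Proofs

### A.1 Proofs of Lemma 3.1, Theorem 3.2 and Corollary 3.3

*Proof of Lemma 3.1.* By (2), it suffices to estimate $\mathcal R(f)$. If $\zeta\le1$, then $0\le\mathcal R(f)\le\epsilon$ and Line 4 is correct.

Otherwise let $\mathbf W=(\mathbf I+\mathbf P)/2$. Its spectrum on $\mathbf 1^\perp$ lies in $[0,1-\frac1{2\kappa}]$. We have
$$\mathcal R(f)=\tfrac12\sum_{i\ge0}\langle f,\mathbf W^if\rangle,\qquad\mathbb E[Z]=\tfrac12\sum_{i<\ell}\langle f,\mathbf W^if\rangle.$$
The bias is therefore at most $\kappa e^{-\ell/(2\kappa)}\|f\|^2\le\epsilon/2$.

In the second moment, the factor $f(X_0)^2$ cancels. Adding the nonnegative terms with $f(v)=0$, and using that the degrees form a stationary measure, we get
$$\mathbb E[Z^2]\le\frac{\|f\|^2}4\sum_vd(v)\,\mathbb E_v\Big[\Big(\sum_{i<\ell}f(X_i)\Big)^2\Big]=\frac{\|f\|^2}4\sum_{i,j<\ell}\langle f,\mathbf W^{|i-j|}f\rangle\le\kappa\ell\|f\|^4.$$
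The right side equals $\ell\zeta^2\epsilon^2/\kappa$. So the mean of $\eta$ samples has variance at most $\epsilon^2/12$, and it deviates from $\mathbb E[Z]$ by more than $\epsilon/2$ with probability at most $1/3$. The number of steps is at most $\eta\ell=O(\kappa\zeta^2\log^2(2\zeta))$. ∎

*Proof of Theorem 3.2.* Let $T_j$ be the Chebyshev polynomial of the first kind, and put $C_j(u)=T_j(u/\lambda)/c_j$. Then $C_j(1)=1$, and $|C_j|\le1/c_j\le2e^{-\theta j}$ on $[-\lambda,\lambda]$.

The Chebyshev recurrence gives $f_j=C_j(\mathbf P)f_0$ and $c_{j+1}=\frac2\lambda c_j-c_{j-1}$. If $f_j=f_0-(\mathbf I-\mathbf P)y_j$, then $\mathbf Pf_j=f_0-(\mathbf I-\mathbf P)(y_j+f_j)$. By induction, $f_j=f_0-(\mathbf I-\mathbf P)y_j$ for all $j$.

The vector $f_j$ is supported on $B_j$. Also $\|f_k\|^2\le8e^{-2\theta k}/d$, so $\zeta\le8z$. Lemma 3.1 completes the proof. ∎

*Proof of Corollary 3.3.* Take $k=\lceil2\ln(x\ln x)/(\ln q+4\theta)\rceil$. The iterations, together with an alias table for drawing $X_0$, cost $O(\sum_{j\le k}q^j)=O((x\ln x)^\alpha)$. The walks cost $O(\kappa(x\ln x)^2e^{-4\theta k})=O(\kappa(x\ln x)^\alpha)$. ∎

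### A.2 Proof of Lemma 4.3

For a subgraph $X$, let $\mathcal E_X(f)=\sum_{uv\in E(X)}w(u,v)(f(u)-f(v))^2$, and define
$$\Phi_X(f)=\lambda\sum_ud_X(u)f(u)^2-2\sum_{uv\in E(X)}w(u,v)f(u)f(v)=\mathcal E_X(f)-\frac1\kappa\sum_ud_X(u)f(u)^2.$$
This form is additive over edge-disjoint unions. The submatrix in the lemma is symmetric and nonnegative, so its norm is its largest eigenvalue. It thus suffices to show that $\Phi_H(f)>0$ for every nonzero $f$ that vanishes at the ground.

On each edge of a backbone $B$,
$$2f(u)f(v)\le f(u)^2\frac{h(v)}{h(u)}+f(v)^2\frac{h(u)}{h(v)}.$$
Summing and using (3) gives $\Phi_B(f)\ge-\beta\sum_{\text{ends }u}f(u)^2$. Equality requires $f$ to be a multiple of $h$ on $B$.

In a gadget $X$, every node satisfies $f(u)^2\le R\,\mathcal E_X(f)$, by the Dirichlet principle. Hence
$$\Phi_X(f)-\frac\beta bf(\text{port})^2\ge\mathcal E_X(f)\Big(1-R\big(\tfrac\beta b+\tfrac{\mathrm{vol}}\kappa\big)\Big).$$
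By (4), the right side is positive unless $f$ vanishes on $X$.

Adding these inequalities gives $\Phi_H(f)\ge0$. Equality would force $f$ to vanish on all gadgets, hence on all ends, and hence on both backbones. ∎

### A.3 Proof of Lemma 4.4

**The input distribution.** Split the $\Gamma$ gadgets on the side of $s$ into $N$ groups, each of size at least $\Gamma/(2N)$. Group $i$ receives a uniform bit $\xi_i$ and a uniform mark $\mu_i\in\{1,\dots,K\}$, all independently. If $\xi_i=1$, cell $\mu_i$ is on in every gadget of the group. Otherwise all cells of the group are off.

**Every bit has influence.** Let $\rho(\xi)$ be the resistance from $s$ to the ground. The ground separates $s$ from $t$, so $r_H(s,t)=\rho(\xi)+\rho(\mathbf 0)$.

Replace each gadget by its effective conductance. Let $\mathbf L_\xi$ be the Laplacian of the backbone plus the diagonal matrix of the resulting conductances to the ground. Its inverse is entrywise nonnegative. Put $\phi_\xi=\mathbf L_\xi^{-1}\mathbf e_s$, so that $\rho(\xi)=\phi_\xi(s)$. For $\xi\le\xi'$,
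$$\phi_\xi-\phi_{\xi'}=\mathbf L_\xi^{-1}(\mathbf L_{\xi'}-\mathbf L_\xi)\phi_{\xi'}\ge0.\tag{5}$$

When all bits are $1$, symmetry gives potential $1/(\Gamma g_1)$ at every end. By (5), $\phi_\xi\ge1/(2\Gamma\omega)$ at every end, for every $\xi$. Evaluating (5) at $s$ now shows that, for $\xi\le\xi'$ with $\xi\ne\xi'$,
$$\rho(\xi)-\rho(\xi')=\phi_\xi^{\top}(\mathbf L_{\xi'}-\mathbf L_\xi)\phi_{\xi'}\ge\frac\Gamma{2N}\cdot\frac\omega4\cdot\frac1{(2\Gamma\omega)^2}=\frac1{32N\Gamma\omega}.\tag{6}$$

**Few bits are found.** Give the algorithm a stronger oracle. A probe $(i,j)$ returns $\xi_i$ if $j=\mu_i$, in which case group $i$ is *opened*. Otherwise it returns "miss". By (b) and (c), each query can be simulated with at most one probe.

Let $Q_i$ count the distinct probes to group $i$, up to and including the one that opens it. Each of the first $\lfloor K/2\rfloor$ such probes succeeds with conditional probability at most $2/K$. Also, $\mathbb P[Q_i>K/2]\le2\mathbb E[Q_i]/K$. So group $i$ is opened with probability at most $4\mathbb E[Q_i]/K$.

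Suppose the algorithm makes at most $NK/80$ queries in expectation. Then it opens at most $N/20$ groups in expectation, and more than $N/2$ groups with probability at most $1/10$.

**The other bits spread the answer.** Condition on the algorithm's coins and on a transcript that leaves $N'\ge N/2$ groups unopened. Their bits are still independent and uniform. By (a), the output is correct only if $\rho(\xi)$ lies in a fixed interval of length $4\epsilon$.

By (6), every chain among the assignments in $\{0,1\}^{N'}$ with this property has at most $1+128\epsilon N\Gamma\omega$ elements. These assignments therefore split into at most that many antichains. By Sperner's theorem, each antichain has at most $\binom{N'}{\lfloor N'/2\rfloor}\le2^{N'}/\sqrt{N'}$ elements. The conditional success probability is thus at most
$$\sqrt{2/N}+128\sqrt{2N}\,\epsilon\Gamma\omega\le0.2+0.19.$$
Overall, the algorithm succeeds with probability at most $0.49<2/3$. ∎

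### A.4 Proof of Theorem 4.2

**The backbone.** Let $h=e^{-\theta j}$ at depth $j$, and $h=1/\lambda$ at the pendant node. Then (3) is an equality at the pendant node. It is also an equality at the root, because $(1-\sigma)d/\lambda+\sigma de^{-\theta}=\lambda d$.

Consider a node with total weight $w$ toward the root and $w'$ away from it. By (1),
$$we^\theta+w'e^{-\theta}-\lambda(w+w')=\sigma(we^\theta-w'e^{-\theta}).\tag{7}$$
At internal nodes $w'=e^{2\theta}w$, so this is zero. At the ends $w'=0$. The backbone therefore has leak $\beta=\sigma^2de^{\theta(2J-1)}/q^J$. Set $\omega=8\beta/\lambda$.

**The gadget has scale $\omega$.** The edges into the ground weigh at most $2\omega$ in total, so $g_1\le2\omega$. Each path from the port to a leaf has resistance at most $\frac1{8\omega}\sum_{i\ge1}(2/3)^i=\frac1{4\omega}$.

Switch a cell on, and hold the port at potential $1$. No edge carries more than $2\omega$ current, so the leaf of that cell has potential at least $1/2$. Using the same potentials as a test function with the cell off gives $g_0\le g_1-\omega/4$.

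**The gadget absorbs $\beta$.** If $K=1$, the gadget is one edge of weight $g\ge\omega$. The left side of (4) is then $\beta/g+1/\kappa\le\lambda/8+1-\lambda<1$.

If $K\ge2$, then $K\le\kappa/200$. Splitting a unit flow from the port evenly among the leaves takes energy at most $\frac1{4\omega}+\frac1\omega$. By the triangle inequality for resistance, $R\le\frac3{2\omega}$. The tree edges weigh at most $16K\omega\sum_{i\ge1}(3/4)^i=48K\omega$ in total, so $\mathrm{vol}\le98K\omega$. The left side of (4) is at most $\frac32(\frac18+\frac{98}{200})<1$.

**The graph $G$.** Every node has at most $\Delta$ neighbors, and $d(s)=d(t)=d$. Let $M\to\infty$. Then $r_G(s,t)\to r_H(s,t)$.

In $\mathbf D^{-1/2}\mathbf A\mathbf D^{-1/2}$, consider an edge with an endpoint in the new binary tree. Its endpoint nearer the clique has degree $\Omega(M)$ times the weight of the edge, so its entry tends to $0$. The matrix therefore tends to the direct sum of three blocks:

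- the matrix of Lemma 4.3, whose norm is below $\lambda$;
- a zero block;
- the normalized adjacency matrix of the $\Delta$-clique, with eigenvalues $1$ (once) and $-1/q$.

Since $\lambda>1/q$ and there are finitely many states, one large $M$ gives both $\Lambda(G)\le\lambda$ and condition (a) in all states. The edge set is fixed and the cells are disjoint edges of $G$, so (b) and (c) hold.

**Parameters.** We have $\Gamma=q^J$. By (1),
$$\Gamma\omega=\frac{8\sigma^2de^{2\theta J}}{1+\sigma}\le\frac{16de^{2\theta J}}\kappa.$$
Choose $J=\lfloor2\ln x/(\ln q+4\theta)\rfloor$. Then
$$\Gamma\ge x^\alpha/q,\qquad(\epsilon\Gamma\omega)^{-2}\ge x^2e^{-4\theta J}/256\ge x^\alpha/256.$$
Since $e^\theta<2q\le q^2$, we have $\alpha\ge2/9$. A threshold $x_0$ depending only on $\Delta$ thus ensures $J\ge1$ and $N\ge50$. Finally $K\ge\kappa/400$, and Lemma 4.4 gives the bound $c\kappa x^\alpha$. ∎

### A.5 Proof of Theorem 4.1

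All implied constants in this proof are absolute. The assumption $\lambda\ge0.99$ gives $\kappa\ge100$, $\sigma<0.142$ and $e^\theta<1.16$.

**Sizes.** From $d\ge\kappa^{3/2}$ and (1) we get $2\sigma d\ge2\kappa\ge200$. Hence $n_1\ge1/\sigma$ and
$$2\sigma d\le n_1n_2\le3\sigma d<d.$$
So the backbone is well defined, and its root has degree $d$. Since $n_{j+1}\le e^\theta n_j+1$ and $e^\theta-1\ge\sigma$,
$$n_1e^{\theta(j-1)}\le n_j\le(n_1+1/\sigma)e^{\theta(j-1)}\le2n_1e^{\theta(j-1)}.\tag{8}$$

**The backbone.** Put $\nu=2\lambda-e^{-\theta}$. Let $h=e^{-\theta j}$ on layer $j$, let $h=\nu e^{-\theta}$ at the root, and let $h=\nu e^{-\theta}/\lambda$ at the pendant nodes. Then (3) is an equality at the pendant nodes and on layer $1$.

A node of layer $j$ with $2\le j<J$ has $n_{j-1}$ edges toward the root and $n_{j+1}\ge e^{2\theta}n_{j-1}$ edges away from it. So (3) holds there by (7).

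At the root, write $W=d-n_1n_2$. We need $W/\lambda+n_1n_2/\nu\le\lambda(W+n_1n_2)$. As $\lambda\nu=(1-\sigma)(1+2\sigma)$, this is equivalent to
$$W\le\frac{n_1n_2}\sigma\cdot\frac{(1+\sigma)(1-2\sigma)}{1+2\sigma}.$$
The last fraction exceeds $1/2$, so the right side is at least $d$, and the inequality holds.

By (7), the leak is $\beta=\sigma e^\theta n_{J-1}\ge1$. Set $b=\lceil8\beta\rceil$. Then (8) gives
$$\Gamma=bn_J=\Theta(\sigma n_1^2e^{2\theta J})=\Theta(de^{2\theta J}/\kappa).\tag{9}$$

**The gadget.** It has $g_0=1/3$ and $g_1=2/3$, so it has scale $\omega=1/3$. Moreover $R\le4$ and $\mathrm{vol}\le3K+7\le\kappa/10$. Since $4(\frac18+\frac1{10})<1$, it absorbs $\beta/b$.

**The graph $G$.** It is simple and unweighted. The clique meets $H$ only at the ground, so $r_G(s,t)=r_H(s,t)$.

As $M\to\infty$, the matrix $\mathbf D^{-1/2}\mathbf A\mathbf D^{-1/2}$ differs by $o(1)$ in norm from the direct sum of the matrix of Lemma 4.3 and the normalized adjacency matrix of the $M$-clique. Indeed, the clique degrees change by factors $1+o(1)$. The deleted clique edges and the gadget edges at the ground are bounded in number, and their entries tend to $0$. By Weyl's inequality, $\Lambda(G)\le\lambda$ in all states once $M$ is large.

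Order adjacency lists by node name. Each list then depends on at most one cell, which gives (c). If $J\ge k+2$, then $B_k$ contains only backbone nodes, whose lists are fixed. The number of edges is fixed too, which gives (b).

**Parameters.** Let $J$ be the smallest integer with $J\ge k+2$ and $\Gamma\ge\epsilon^{-2/3}$.

- If $J=k+2$, then (9) gives $(\epsilon\Gamma)^{-2}=\Theta(z^2)$.
- If $J>k+2$, then minimality and (9) give $\Gamma=\Theta(\epsilon^{-2/3})$, so $(\epsilon\Gamma)^{-2}=\Theta(\epsilon^{-2/3})$.

In both cases, for large $C$, we have $N\ge50$ and $N=\Omega(\min\{z^2,\epsilon^{-2/3}\})$. Since $K\ge\kappa/200$, Lemma 4.4 proves the theorem. ∎

### A.6 Proofs of Lemma 5.1 and Theorem 5.2

*Proof of Lemma 5.1.* Let $\delta_k$ be the least residual norm over all $y$ supported on $B_{k-1}$. We bound it in two ways.

**First bound.** For $S\subseteq V$, let $\mathbf P_S$ be $\mathbf P$ with the rows and columns outside $S$ set to zero. It is self-adjoint and entrywise nonnegative, so its norm is its largest eigenvalue.

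Let $j\ge0$ be the least index with $\|\mathbf P_{B_j}\|>\lambda$, and put $O=V\setminus B_{j+1}$. No edge joins $B_j$ to $O$. If $\|\mathbf P_O\|>\lambda$, the top eigenvectors of the two restrictions would span a plane on which the Rayleigh quotient of $\mathbf P$ exceeds $\lambda$. This contradicts $\lambda_2\le\lambda$. Hence $\|\mathbf P_O\|\le\lambda$.

Let $i=\min\{k,\max\{j-1,0\}\}$, and take $f_i,y_i$ from Algorithm 1. If $i\ge1$, then $f_i=C_i(\mathbf P_{B_{j-1}})f_0$, because the first $i$ powers of $\mathbf P$ keep the support of $f_0$ inside $B_{j-1}$. Thus $\|f_i\|\le2e^{-\theta i}\|f_0\|$, which also holds for $i=0$. If $k\le j+2$, then $i\ge k-3$, and (10) below follows with $y=y_i$.

Otherwise put $a=k-j-2\ge1$ and $\phi=(\mathbf I-\mathbf P)^{-1}f_i$, so that $\|\phi\|\le\kappa\|f_i\|$. Let $g=\phi\mathbf 1_O$. Since $f_i$ vanishes on $O$, the vector $(\mathbf I-\mathbf P_O)g$ is supported on the nodes at distance exactly $j+2$ from $\{s,t\}$.

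The polynomial $1-C_a(u)$ is $1-u$ times a polynomial of degree $a-1$. So $g-C_a(\mathbf P_O)g$ is supported on $B_{k-1}$. Therefore
$$\|\phi\mathbf 1_{V\setminus B_{k-1}}\|\le\|C_a(\mathbf P_O)g\|\le2e^{-\theta a}\|\phi\|.$$
The vector $y=y_i+\phi\mathbf 1_{B_{k-1}}$ has residual $(\mathbf I-\mathbf P)(\phi\mathbf 1_{V\setminus B_{k-1}})$. Using $\|\mathbf I-\mathbf P\|\le2$ and $a+i\ge k-3$, we obtain
$$\delta_k\le8\kappa e^{3\theta}e^{-\theta k}\|f_0\|.\tag{10}$$

**Second bound.** The degree-$k$ Chebyshev polynomial for $[-1,\lambda]$, normalized to equal $1$ at $1$, gives $\delta_k\le2e^{-\theta'k}\|f_0\|$, where $\cosh\theta'=(3-\lambda)/(1+\lambda)$. Equivalently, $\sinh(\theta'/2)=\tanh(\theta/2)$. For $u\ge0$ we have $u\ge\tanh u\ge u-u^3/3$ and $\operatorname{arcsinh}u\ge u-u^3/6$. These give $\theta'\ge\theta-\theta^3/8$.

If $k\theta^3\le1$, the second bound proves the lemma. Otherwise
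$$\kappa\le2\coth^2\theta\le2(1+\theta^{-2})\le2(1+k\theta),$$
and the lemma follows from (10) and $e^\theta\le2/\lambda$. ∎

*Proof of Theorem 5.2.* For $y$ supported on $B_{k-1}$, the residual and its norm are determined by the adjacency lists of $B_k$. Find a minimizer by least squares, and run Lines 4–7 of Algorithm 1.

Since $z\ge1$, we have $k\theta\le\frac12\ln x$. Lemma 5.1 then gives $\zeta=O(z\log^2(2x))$, and Lemma 3.1 proves the first claim.

For the second claim, take $k=\lfloor2\ln x/(\ln q+4\theta)\rfloor$. Reading $B_k$ costs $O(x^\alpha)$ queries, and $x^\alpha\le z^2\le e^{4\theta}x^\alpha$. Now apply the first claim. ∎
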